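# A Short Proof of Local Convergence of Inexact Averaged Projections for Semi-Algebraic Multiple-Set Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Guo and Zhu proved that an inexact averaged projection algorithm with relative errors, started near a solution of a multiple-set split feasibility problem with closed, semi-algebraic, prox-regular sets, has finite length and converges to a solution. We give a short proof whose only non-elementary inputs are the Tarski-Seidenberg principle and the monotonicity theorem in one variable. Each step of the algorithm is bounded by a fixed multiple of a chord of one bounded curve with monotone coordinates. The Kurdyka-Łojasiewicz inequality is not quoted, and the convergence argument takes no derivatives. Prox-regularity is used only to identify the algorithm with an inexact gradient method.

**Keywords** multiple-set split feasibility problem; averaged projections; semi-algebraic set; monotonicity theorem; talweg

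**MR(2010) Subject Classification** 90C26; 65K10; 14P10

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one set whose image under a given matrix lies in another. Its multiple-set version (MSFP) [2] is to find $x^*$ with

$$x^*\in\bigcap_{i=1}^t C_i,\qquad Ax^*\in\bigcap_{j=1}^r Q_j, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and the sets $C_i\subset\mathbb R^n$, $Q_j\subset\mathbb R^m$ are nonempty and closed. We write SOL(MSFP) for the set of solutions.

For semi-algebraic prox-regular sets, Guo and Zhu [3, Theorem 3.3] established local convergence of an inexact averaged projection algorithm for (1.1), extending a result of Attouch, Bolte and Svaiter [4] on feasibility problems. Their proof rests on three results: the Lipschitz differentiability of the squared distance near a prox-regular set [5], the Kurdyka-Łojasiewicz (KL) inequality [6], and the abstract convergence lemma of [4]. The last can be replaced by the shorter telescoping argument of Absil, Mahony and Andrews [7], of which Josz and Ouyang [8, Lemmas 3 and 4] give a compact version for exact gradient steps. That route still takes the gradient inequality as given. The KL inequality also underlies the related results on alternating projections in [9, Section 7] and on nonconvex split feasibility in [10, Section 5].

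In this paper we prove the theorem of Guo and Zhu without quoting any of the three results. The analytic input is a single inequality, obtained by expanding a square; it is well known, see for instance [10, Proposition 2]. The geometric input is the *talweg*, the curve that picks a point of least slope on each level set. Its use is due to Kurdyka [6]. It was developed by D'Acunto and Kurdyka [11], by Bolte, Daniilidis, Ley and Mazet [12], and by Daniilidis and Drusvyatskiy [13]. Our final summation is the one in [7].

The simplification lies in how the talweg is used. The usual argument makes the curve smooth, differentiates along it, and integrates to obtain a desingularizing function. Concavity of that function is then used to return from derivatives to differences. We work with differences throughout. The coordinates of the talweg are monotone, so the $\ell^1$-lengths of its chords add up exactly, and the $\ell^1$-distance to its endpoint satisfies the estimate that the iteration needs. This estimate, Lemma 3.2, may be viewed as a secant form of the KL inequality, and it is proved in full below. It requires no smoothness of the objective, of the curve, or of the comparison function. As a by-product, local convergence holds for closed semi-algebraic sets that need not be prox-regular.

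Section 2 fixes notation and states the two textbook facts we use. Section 3 contains the algorithm and the proof.

## 2. Preliminaries

We denote by $\|\cdot\|$ the Euclidean norm and the induced matrix norm, by $\|\cdot\|_1$ the $\ell^1$-norm, and by $B(c,\rho)$ the open ball with center $c$ and radius $\rho$. For a nonempty closed set $S$, let $d_S(x)$ be the distance from $x$ to $S$, and let $P_S(x)$ be the nonempty set of points of $S$ nearest to $x$. A sequence $\{x^k\}$ has *finite length* if $\sum_k\|x^{k+1}-x^k\|<\infty$.

**Definition 2.1** ([3, Definition 2.10]) *A closed set $S$ is prox-regular if every point of $S$ has a neighborhood on which $P_S$ is single-valued.*

**Definition 2.2** *A set is semi-algebraic if it is a finite union of sets, each defined by finitely many polynomial equations and inequalities. A mapping is semi-algebraic if its graph is.*

**Lemma 2.3** (Tarski-Seidenberg principle [14, Proposition 2.2.4]) *A set defined by a formula built from finitely many polynomial equations and inequalities, logical connectives, and quantifiers over real variables is semi-algebraic.*

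**Lemma 2.4** (Monotonicity theorem [15, Chapter 3, (1.2)]) *A semi-algebraic function $(0,\eta)\to\mathbb R$ is nondecreasing or nonincreasing on $(0,\eta')$ for some $\eta'\in(0,\eta]$.*

## 3. Convergence of inexact averaged projections for MSFP (1.1)

Throughout this section the sets $C_i$ and $Q_j$ are nonempty, closed and semi-algebraic. Put $L:=t+r\|A\|^2$ and

$$f(x):=\frac12\sum_{i=1}^t d_{C_i}^2(x)+\frac12\sum_{j=1}^r d_{Q_j}^2(Ax), \tag{3.1}$$

$$G(x):=\Big\{\sum_{i=1}^t(x-p_i)+\sum_{j=1}^rA^T(Ax-q_j)\ :\ p_i\in P_{C_i}(x),\ q_j\in P_{Q_j}(Ax)\Big\}.$$

The function $f$ is continuous and nonnegative, and its zero set is SOL(MSFP). By Lemma 2.3, $f$ and $G$ are semi-algebraic. The graph of $G$ is closed, because nearest points of a convergent sequence are bounded and their cluster points are nearest points of the limit.

Two lemmas precede the algorithm.

**Lemma 3.1** *For all $x,y\in\mathbb R^n$ and $v\in G(x)$,*

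$$f(y)\le f(x)+\langle v,y-x\rangle+\frac L2\|y-x\|^2. \tag{3.2}$$

*In particular, $\|v\|^2\le 2Lf(x)$.*

**Proof** Let $p_i,q_j$ be nearest points that produce $v$. Then

$$\begin{aligned}f(y)&\le\frac12\sum_i\|y-p_i\|^2+\frac12\sum_j\|Ay-q_j\|^2\\&=f(x)+\langle v,y-x\rangle+\frac t2\|y-x\|^2+\frac r2\|A(y-x)\|^2,\end{aligned}$$

which gives (3.2). For the last assertion, take $y=x-v/L$ and use $f(y)\ge0$. □

**Lemma 3.2** *Let $K$ be a closed ball that meets SOL(MSFP). There are $\eta>0$ and a nondecreasing function $\varphi:[0,\eta)\to[0,\infty)$, with $\lim_{s\downarrow0}\varphi(s)=\varphi(0)=0$, such that*

$$f(x)-u\le\|v\|\,\big(\varphi(f(x))-\varphi(u)\big) \tag{3.3}$$

*whenever $x\in K$, $v\in G(x)$ and $0\le u\le f(x)<\eta$.*

**Proof** If $f$ vanishes on $K$, take $\eta=1$ and $\varphi=0$. Otherwise, since $K$ is connected, $f(K)$ contains an interval $(0,\eta)$. For $s\in(0,\eta)$, the set

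$$\{(\|v\|,x)\ :\ x\in K,\ f(x)=s,\ v\in G(x)\}\subset\mathbb R^{1+n}$$

is nonempty. It is compact, because $G$ has closed graph and $\|v\|^2\le2Ls$. Let $(\mu(s),\gamma(s))$ be its lexicographically least point: minimize the first coordinate, then the second among the minimizers, and so on. In particular, $f(\gamma(s))=s$.

By Lemma 2.3, the functions $\mu,\gamma_1,\dots,\gamma_n$ are semi-algebraic. By Lemma 2.4, we may decrease $\eta$ so that all of them are monotone. Since $0\le\mu(s)\le\sqrt{2Ls}$, the function $\mu$ is nondecreasing. Since $\gamma$ is bounded, the limit $\gamma(0):=\lim_{s\downarrow0}\gamma(s)$ exists. Define

$$\varphi(s):=\|\gamma(s)-\gamma(0)\|_1.$$

Then $\lim_{s\downarrow0}\varphi(s)=\varphi(0)=0$. The coordinates of $\gamma$ are monotone, so

$$\|\gamma(w')-\gamma(w)\|\le\|\gamma(w')-\gamma(w)\|_1=\varphi(w')-\varphi(w)\qquad(0\le w\le w'<\eta). \tag{3.4}$$

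In particular, $\varphi$ is nondecreasing.

Now let $x,v,u$ be as in the statement, and put $s:=f(x)$ and $\Delta:=\varphi(s)-\varphi(u)$. The case $u=s$ is trivial, and the case $u=0<s$ follows by letting $u\downarrow0$. So assume $0<u<s$.

Cut $[u,s]$ into $N$ equal intervals. On one of them, say $[w,w']$, the function $\varphi$ increases by at most $\Delta/N$. Some element of $G(\gamma(w))$ has norm $\mu(w)\le\mu(s)\le\|v\|$. Applying (3.2) at $\gamma(w)$ with this element, and using (3.4), we get

$$\frac{s-u}{N}=f(\gamma(w'))-f(\gamma(w))\le\|v\|\frac{\Delta}{N}+\frac L2\frac{\Delta^2}{N^2}.$$

Multiplying by $N$ and letting $N\to\infty$ gives (3.3). □

**Inexact Averaged Projection Algorithm** ([3]): Fix $\alpha\in\mathbb R$, $\beta>0$ and $M>0$ with

$$\frac{1-\alpha}{\beta}>\frac L2. \tag{3.5}$$

From $x^0\in\mathbb R^n$, iterate

$$x^{k+1}=x^k-\beta v^k+\epsilon^k,\qquad v^k\in G(x^k), \tag{3.6}$$

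where the errors are required to satisfy

$$\langle\epsilon^k,x^{k+1}-x^k\rangle\le\alpha\|x^{k+1}-x^k\|^2,\qquad\|\epsilon^k\|\le M\|x^{k+1}-x^k\|. \tag{3.7}$$

**Remark 3.3** Guo and Zhu also assume $\alpha<\frac12$ and $\beta\le\theta/(t+r)$ for some $\theta\in(0,1)$. We need neither restriction.

The main result follows.

**Theorem 3.4** *Let $C_1,\dots,C_t\subset\mathbb R^n$ and $Q_1,\dots,Q_r\subset\mathbb R^m$ be closed semi-algebraic sets, let $x^*\in$ SOL(MSFP), and let $\alpha,\beta,M$ be as in the algorithm.*

*(i) For every $\rho>0$ there is $\delta>0$ such that every sequence satisfying (3.6) and (3.7) with $x^0\in B(x^*,\delta)$ stays in $B(x^*,\rho)$, has finite length, and converges to a point of SOL(MSFP).*

*(ii) If the sets are also prox-regular and $\rho$ is small enough, then $f$ is continuously differentiable on $B(x^*,\rho)$ and $G(x)=\{\nabla f(x)\}$ there. For the sequences in (i), the iteration (3.6) is then the inexact gradient method*

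$$x^{k+1}=x^k-\beta\nabla f(x^k)+\epsilon^k,$$

*so the sequence is uniquely determined by $x^0$ and the errors.*

**Proof** (i) Write $f_k:=f(x^k)$ and $\ell_k:=\|x^{k+1}-x^k\|$, and set

$$a:=\frac{1-\alpha}{\beta}-\frac L2>0,\qquad b:=\frac{1+M}{\beta}.$$

Since $\beta v^k=\epsilon^k-(x^{k+1}-x^k)$, condition (3.7) gives $\|v^k\|\le b\ell_k$ and $\langle v^k,x^{k+1}-x^k\rangle\le-\frac{1-\alpha}{\beta}\ell_k^2$. By (3.2), therefore, $a\ell_k^2\le f_k-f_{k+1}$ for every $k$.

Apply Lemma 3.2 to the closure $K$ of $B(x^*,\rho)$. As $f(x^*)=0$ and $\varphi$ is continuous at $0$, there is $\delta>0$ such that $x^0\in B(x^*,\delta)$ implies

$$f_0<\eta\quad\text{and}\quad\|x^0-x^*\|+\frac ba\varphi(f_0)<\rho. \tag{3.8}$$

Then $0\le f_{k+1}\le f_k<\eta$ for all $k$. Whenever $x^k\in K$, inequality (3.3) with $u=f_{k+1}$ yields

$$a\ell_k^2\le f_k-f_{k+1}\le b\ell_k\big(\varphi(f_k)-\varphi(f_{k+1})\big).$$

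Hence

$$\ell_k\le\frac ba\big(\varphi(f_k)-\varphi(f_{k+1})\big), \tag{3.9}$$

which also holds when $\ell_k=0$, because $\varphi$ is nondecreasing.

If $x^0,\dots,x^k\in K$, summing (3.9) gives $\ell_0+\dots+\ell_k\le\frac ba\varphi(f_0)$, so $x^{k+1}\in B(x^*,\rho)$ by (3.8). By induction, the whole sequence stays in $B(x^*,\rho)$ and has length at most $\frac ba\varphi(f_0)$. It therefore converges to some point $\bar x$. Finally, (3.3) with $u=0$ gives

$$f_k\le\|v^k\|\varphi(f_k)\le b\,\varphi(f_0)\,\ell_k\to0.$$

Thus $f(\bar x)=0$, that is, $\bar x\in$ SOL(MSFP).

(ii) By Definition 2.1, $G$ is single-valued on $B(x^*,\rho)$ for small $\rho$. It is locally bounded by Lemma 3.1 and has closed graph, so it is continuous there. For $x,y$ in this ball, (3.2) and the same inequality with $x$ and $y$ exchanged give

$$\langle G(y)-G(x),y-x\rangle-\frac L2\|y-x\|^2\le f(y)-f(x)-\langle G(x),y-x\rangle\le\frac L2\|y-x\|^2.$$

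Both bounds are $o(\|y-x\|)$ as $y\to x$, so $\nabla f(x)=G(x)$. By (i) the iterates never leave the ball, and the remaining assertions follow. □

**Remark 3.5** Theorem 3.4 contains [3, Theorem 3.3]. As in the proof given there, a starting point is "sufficiently close" to SOL(MSFP) if it lies in a suitable neighborhood of that set, here the union of the balls $B(x^*,\delta)$. When SOL(MSFP) is compact, this neighborhood contains all points within some fixed positive distance of it.

In general no fixed distance suffices. Take $t=r=1$, $A=I$, $Q_1=\mathbb R^2$ and $C_1=\{x_2=0\}\cup\{x_1x_2=1,\ x_1>0\}$. The set $C_1=$ SOL(MSFP) is a closed smooth submanifold, hence prox-regular. Yet for every $c>0$, the segment from $(c,0)$ to $(c,1/c)$ contains a point equidistant from the two components of $C_1$, and $G$ is not single-valued at that point.
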